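# A Short Proof of Universal Consistency for the Simplex-Based Proximal Multicategory SVM

Claude

*Autonomous unpublished manuscript*

***Abstract*— The simplex-based proximal multicategory support vector machine (SPMSVM) of Fu, Chen and Ye trains a kernel classifier with a weighted squared loss. Its theory culminates in a universal consistency theorem: if $\lambda_n\to0$ and $n\lambda_n^2\to\infty$, the surrogate risk converges almost surely to its infimum and, under further conditions, the misclassification risk converges to the Bayes risk. The published argument uses Rademacher complexity, vector contraction and explicit formulas for the population minimizer. This note gives a short proof that needs none of them. Adding $m$ test points to the sample and using exchangeability bounds the $m$-th moment of the normalized risk, after which Markov's inequality suffices. A single descent step on two class scores then controls the misclassification risk. The proof covers the wider range $n\lambda_n^{3/2}/\log n\to\infty$. It needs no lower bound on the class probabilities, except at one endpoint of the loss family.**

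***Index Terms*— Comparison inequality, exchangeability, Fisher consistency, kernel learning, universal consistency.**

## I. Introduction

A basic requirement on a classification method is that its error approach the smallest possible value as the sample grows. With $k$ categories, support vector machines usually learn $k$ scores that sum to zero [1]. Simplex coding builds this constraint into the labels [2], [3]. Fu, Chen and Ye [4] combined simplex coding with a two-parameter family of squared losses. The resulting SPMSVM contains several earlier least squares classifiers.

We take the main theorem of [4] to be its final theoretical result, the almost sure universal consistency of the kernel SPMSVM [4, Theorem 12 and Corollary 1]. Its proof has two parts. The first bounds the estimation error uniformly over a ball, using Rademacher complexity [5] and vector contraction [6]. The second solves for the population minimizer, inverts that formula to recover the class probabilities, and deduces a comparison inequality between the two risks.

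The first part also loses a logarithm. It takes failure probability $n^{-2}$ with a loss bound of order $1/\lambda_n$, which leaves a term of order $\sqrt{\log n/(n\lambda_n^2)}$. This term does not vanish for $\lambda_n=\sqrt{\log n/n}$, although the theorem allows that sequence. A proof at full strength must remove this loss.

Two other approaches are available for kernel least squares. One compares the estimator with the regularized population minimizer [7], [8], [9]. The most elementary version known to us is that of Park and Muandet [8], which treats the unweighted squared loss and gives convergence in probability when $n\lambda_n^2\to\infty$. Its tail bound is not summable, and the exponential version [9] again costs a logarithmic factor. Finer operator estimates [10] allow smaller $\lambda_n$, at the price of concentration inequalities for random operators. The other approach is uniform stability [11]. Applied directly, even its sharp forms [12], [13] leave the same term $\sqrt{\log n/(n\lambda_n^2)}$.

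The aim of this note is to prove the full theorem by elementary means. We use Markov's inequality, the Borel–Cantelli lemma, the scalar strong law of large numbers and the density of continuous functions in $L_2$. No result of [4] is assumed. Along the way we reprove its Fisher consistency theorem and its comparison inequality [4, Theorems 1 and 3].

Several of the ideas have earlier sources.

- Writing a moment of the risk as a product over fresh test points, and then permuting the sample, is the moment method that Auer and Ortner [14] and Zhivotovskiy [15] used for the 0–1 loss.
- The case of one test point is close to Zhang's leave-one-out analysis [16].
- Stability from strong convexity follows Bousquet and Elisseeff [11]. Working with the square root of the loss is a form of the self-bounding property in [17].
- Reducing a comparison inequality to two scores appears in [18], [19].

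What we add is a normalized moment argument for real-valued losses that are stable up to a factor, and a two-inequality calculation that replaces the population minimizer.

Section II fixes notation. Section III relates the two risks. Section IV gives the moment bound and the main theorem, and Section V concludes. The proofs are collected in the Appendix.

## II. Simplex-Based Classification Framework

Let $\mathcal X\subset\mathbb R^d$ be compact and let $k\ge2$. The observations $Z_i=(X_i,Y_i)$, $i\ge1$, are independent with a common Borel distribution $\mathcal P$ on $\mathcal X\times\{1,\dots,k\}$. Write $\mathcal P_X$ for the law of $X$, and $P_j=P_j(x)=\Pr(Y=j\mid X=x)$.

The categories are coded by unit vectors $w_1,\dots,w_k\in\mathbb R^{k-1}$ with

$$\sum_{j}w_j=0,\qquad \langle w_i,w_j\rangle=-\frac1{k-1}\quad(i\ne j).\tag{1}$$

A function $f:\mathcal X\to\mathbb R^{k-1}$ predicts $\mathcal C_f(x)\in\arg\max_j\langle f(x),w_j\rangle$, with ties broken in any measurable way. For $\gamma\in[0,1]$ and $\alpha\in\mathbb R$, the simplex-based least square (SLS) loss of [4] is

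$$\mathcal L(u,y)=\gamma(\alpha-\langle u,w_y\rangle)^2+(1-\gamma)\sum_{j\ne y}(1+\langle u,w_j\rangle)^2.\tag{2}$$

We abbreviate

$$b=\gamma\alpha+1-\gamma,\qquad \beta=2\gamma-1,\qquad \mathcal L_0=\mathcal L(0,y)=\gamma\alpha^2+(1-\gamma)(k-1).$$

The surrogate risk is $\mathcal E(f)=\mathbb E\,\mathcal L(f(X),Y)$. Its infimum over the space $L_2(\mathcal P_X)$ of square integrable $\mathbb R^{k-1}$-valued functions is $\mathcal E^*$. We never need this infimum to be attained.

The misclassification risk is $\mathcal R(\mathcal C_f)=\Pr(\mathcal C_f(X)\ne Y)$, and $\mathcal R^*$ is the Bayes risk. Thus

$$\mathcal R(\mathcal C_f)-\mathcal R^*=\mathbb E\,\Delta(X),\qquad \Delta(x)=\max_jP_j(x)-P_{\mathcal C_f(x)}(x).\tag{3}$$

## III. Population Analysis for SPMSVM

Fix $f$ and $x$. The scores $g_t=\langle f(x),w_t\rangle$ sum to zero. Define the weights

$$q_t=\gamma P_t+(1-\gamma)(1-P_t)=1-\gamma+\beta P_t\in[0,1].$$

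The conditional risk $\mathcal S_x(u)=\sum_yP_y\mathcal L(u,y)$ then satisfies

$$\begin{aligned}\mathcal S_x(f(x))&=\sum_t\big[\gamma P_t(\alpha-g_t)^2+(1-\gamma)(1-P_t)(1+g_t)^2\big]\\&=\mathcal L_0+\sum_t\big(q_tg_t^2-2bP_tg_t\big).\end{aligned}\tag{4}$$

Let $r_t$ be half the partial derivative of the last expression in $g_t$, and let $\omega$ be the spread of these numbers:

$$r_t=q_tg_t-bP_t,\qquad \omega=\omega(x)=\max_tr_t-\min_tr_t.$$

This one quantity links the two risks.

*Proposition 1:* Let $b>0$ and $\sigma=\max\{1,2-2\gamma\}$. The following hold for every $f\in L_2(\mathcal P_X)$.

(i) At every $x$, $\omega^2\le\sigma\{\mathcal S_x(f(x))-\inf_u\mathcal S_x(u)\}$. Moreover, $\mathbb E\,\omega(X)^2\le\sigma\{\mathcal E(f)-\mathcal E^*\}$.

(ii) If $\gamma\le\frac12$, then $b\Delta\le\omega$. If $\gamma>\frac12$, then $b\Delta\min_tq_t\le\omega\max_tq_t$.

### A. Fisher Consistency

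The first consequence needs a restriction only at $\gamma=1$.

*Assumption 1:* Either $\gamma<1$, or $P_j(x)>0$ for all $j$ and $x$.

*Theorem 1:* Let $b>0$ and let Assumption 1 hold. If $f(x)$ minimizes $\mathcal S_x$, then $\mathcal C_f(x)$ is a most probable class at $x$. If $f$ minimizes $\mathcal E$, then $\mathcal R(\mathcal C_f)=\mathcal R^*$.

This contains [4, Theorem 1]. Some restriction at $\gamma=1$ is necessary when $k\ge3$. As observed in [4], a class of probability zero then allows all other scores to tie at $\alpha$.

### B. Relaxation Error Analysis

The quantitative statement uses the following condition. When $\gamma<1$, every distribution satisfies it with $\delta=0$.

*Assumption 2:* There is $\delta\ge0$ such that $P_j(x)\ge\delta$ for all $j$ and $x$, and $\delta>0$ if $\gamma=1$.

*Theorem 2:* Let $b>0$, let Assumption 2 hold, and put $\rho=1-\gamma+\beta\delta$. For every $f\in L_2(\mathcal P_X)$,

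$$\mathcal R(\mathcal C_f)-\mathcal R^*\le c\sqrt{\mathcal E(f)-\mathcal E^*},\qquad c=\begin{cases}\sqrt{2-2\gamma}\,/\,b,&\gamma\le\frac12,\\[2pt](1-\rho)/(\rho b),&\gamma>\frac12.\end{cases}\tag{5}$$

The constant $c$ does not involve $k$. It is never larger than the constant of [4, Theorem 3], as Appendix B verifies. For $(\gamma,\alpha)=(\frac12,\frac1{k-1})$, inequality (5) is the least squares bound of [2] after rescaling the loss.

## IV. Kernel Learning for SPMSVM

Let $K$ be a kernel whose reproducing kernel Hilbert space $H_K$ consists of continuous functions on $\mathcal X$. Give $\mathcal H=H_K^{k-1}$ the norm defined by $\|f\|_{\mathcal H}^2=\sum_j\|f_j\|_{H_K}^2$. For $\lambda>0$, the estimator of [4, Eq. (27)] is

$$\widehat f^{\,n}=\operatorname*{argmin}_{f\in\mathcal H}\ \widehat{\mathcal E}_n(f)+\lambda\|f\|_{\mathcal H}^2,\qquad \widehat{\mathcal E}_n(f)=\frac1n\sum_{i=1}^n\mathcal L(f(X_i),Y_i).\tag{6}$$

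The objective is a continuous, strongly convex quadratic, so it has a unique minimizer. That minimizer is obtained from a finite linear system in the kernel values, so it depends measurably on the data.

*Assumption 3:* $C_X=\sup_x\sqrt{K(x,x)}<\infty$.

### A. Finite Sample Generalization Bound

For an integer $m\ge1$, set

$$\kappa=\sqrt k\,C_X,\qquad B=\sqrt{1+\mathcal L_0}+\kappa\sqrt{\mathcal L_0/\lambda},\qquad \varepsilon=\frac{4\kappa^2mB}{n\lambda}.$$

Define also the data-dependent quantity

$$D_n=e^{2\varepsilon}\Big(1+\widehat{\mathcal E}_n(\widehat f^{\,n})+\frac{mB^2}{n}\Big).$$

*Theorem 3:* Under Assumption 3, for all $n,m\ge1$ and $\lambda>0$,

$$\mathbb E\bigg[\bigg(\frac{1+\mathcal E(\widehat f^{\,n})}{D_n}\bigg)^{m}\bigg]\le1.\tag{7}$$

By Markov's inequality, $1+\mathcal E(\widehat f^{\,n})\le\theta^{-1/m}D_n$ with probability at least $1-\theta$. Failure probability $n^{-2}$ therefore costs only the factor $n^{2/m}$, which tends to one once $m$ grows faster than $\log n$.

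### B. Universal Consistency

The kernel is called universal if $H_K$ is dense, in the supremum norm, among the continuous functions on $\mathcal X$. We can now state the main theorem.

*Theorem 4:* Let $K$ be universal and let Assumption 3 hold. Suppose that $\lambda=\lambda_n$ satisfies

$$\lambda_n\to0,\qquad n\lambda_n^{3/2}/\log n\to\infty.\tag{8}$$

Then, for every $\gamma\in[0,1]$, every $\alpha\in\mathbb R$ and every distribution $\mathcal P$,

$$\mathcal E(\widehat f^{\,n})\to\mathcal E^*\quad\text{almost surely}.$$

*Corollary 1:* If in addition $b>0$ and Assumption 2 holds, then $\mathcal R(\mathcal C_{\widehat f^{\,n}})\to\mathcal R^*$ almost surely.

Since $n\lambda_n^{3/2}=n^{1/4}(n\lambda_n^2)^{3/4}$, condition (8) holds whenever $\lambda_n\to0$ and $n\lambda_n^2\to\infty$. The two statements therefore contain [4, Theorem 12 and Corollary 1]. Those results also assume, for every $\gamma$, that $P_j>0$ and that $P_j\ge\delta>0$, respectively. Here the first assumption is dropped, and the second is kept only at $\gamma=1$.

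### C. Comparison With Existing Proofs

Table I lists what each argument uses and delivers. The results of [7] and [8] allow unbounded responses, an issue that does not arise in classification.

**TABLE I. Consistency proofs for kernel least squares, all with $\lambda_n\to0$**

| Proof | Loss | Convergence | Condition used | Main tools |
|---|---|---|---|---|
| [7] | scalar squared, among others | in probability | $n\lambda_n^4\to\infty$ | representation and stability of the regularized population minimizer |
| [8] | unweighted vector squared | in probability | $n\lambda_n^2\to\infty$ | integral operators, Chebyshev's inequality |
| [4] | SLS | almost sure | $n\lambda_n^2/\log n\to\infty$ | Rademacher bound, vector contraction, explicit population minimizer |
| This note | SLS | almost sure | $n\lambda_n^{3/2}/\log n\to\infty$ | strong convexity, exchangeability, Markov's inequality |

The saving comes from bounding only what consistency requires. Theorem 3 is a one-sided bound for the fitted function, whereas [4, Theorem 10] covers a whole ball of functions. That uniform bound is neither used nor reproved here. The same is true of the results of [4] on probability estimation, rates and computation.

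## V. Conclusion

Almost sure consistency of the SPMSVM follows from two observations. Adding a few observations changes one plus the loss by a factor close to one, so exchangeability controls high moments of the risk. A suboptimal prediction forces two partial derivatives of the conditional risk apart, so the risk can be lowered by a definite amount. We do not claim that condition (8) is optimal.

## Appendix A: Technical Proofs

*Proof of Proposition 1:* (i) Take the lexicographically first pair $s\ne t$ with $r_s-r_t=\omega$. Put $\eta=\omega/\sigma$ and

$$f'(x)=f(x)+\tfrac{k-1}{k}\,\eta\,(w_t-w_s).$$

By (1), this lowers $g_s$ by $\eta$, raises $g_t$ by $\eta$ and fixes the other scores. Since $0\le P_s+P_t\le1$, we have $q_s+q_t=2-2\gamma+\beta(P_s+P_t)\le\sigma$. Hence (4) gives

$$\mathcal S_x(f(x))-\mathcal S_x(f'(x))=2\eta\omega-\eta^2(q_s+q_t)\ge\omega^2/\sigma.$$

This proves the pointwise claim. The function $f'$ is measurable, and it lies in $L_2(\mathcal P_X)$ because $\omega\le2\|f(x)\|+b$. Integrating and using $\mathcal E(f')\ge\mathcal E^*$ proves the second claim.

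(ii) Let $i$ be a most probable class and let $j=\mathcal C_f(x)$. Then $P_i-P_j=\Delta$ and $q_i-q_j=\beta\Delta$. Since $g_i\le g_j$ and $q_i\ge0$,

$$\omega\ge r_j-r_i\ge(q_j-q_i)g_j+b\Delta=\Delta(b-\beta g_j).\tag{9}$$

The scores sum to zero, so the largest score $g_j$ is nonnegative. For $\beta\le0$, (9) therefore gives $\omega\ge b\Delta$.

For $\beta>0$, choose $l$ with $g_l\le0$. Then

$$\omega\ge r_j-r_l\ge q_jg_j-b(P_j-P_l).\tag{10}$$

Add $q_j$ times (9) to $\beta\Delta$ times (10). The terms in $g_j$ cancel, leaving

$$q_i\,\omega\ge b\Delta\{q_j-\beta(P_j-P_l)\}=b\Delta\,q_l.\qquad\square$$

*Proof of Theorem 1:* By Proposition 1(i), $\omega(x)=0$ in the first case, and $\omega=0$ almost everywhere in the second. When $\gamma>\frac12$, Assumption 1 makes every $q_t$ positive. Proposition 1(ii) thus gives $\Delta=0$ wherever $\omega=0$. □

*Proof of Theorem 2:* For $\gamma\le\frac12$ we have $\sigma=2-2\gamma$. For $\gamma>\frac12$ we have $\sigma=1$, and $\delta\le P_t\le1-\delta$ gives $0<\rho\le q_t\le1-\rho$. In both cases Proposition 1(ii) yields $\Delta\le c\,\omega/\sqrt\sigma$. By (3), the Cauchy–Schwarz inequality and Proposition 1(i),

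$$\mathcal R(\mathcal C_f)-\mathcal R^*=\mathbb E\Delta\le c\sqrt{\mathbb E\omega^2/\sigma}\le c\sqrt{\mathcal E(f)-\mathcal E^*}.\qquad\square$$

*Proof of Theorem 3:* For $z=(x,y)$, put $\ell(f,z)=1+\mathcal L(f(x),y)$. By (2), $\sqrt{\ell(f,z)}$ is the Euclidean norm of a vector with one constant entry and $k$ entries that are 1-Lipschitz in $f(x)$. Together with the reproducing property, this gives

$$\big|\sqrt{\ell(f,z)}-\sqrt{\ell(f',z)}\big|\le\sqrt k\,\|f(x)-f'(x)\|\le\kappa\|f-f'\|_{\mathcal H}.\tag{11}$$

*Step 1: Add $m$ observations.* Let $N=n+m$, and define

$$J(f)=\sum_{i=1}^n\ell(f,Z_i)+n\lambda\|f\|_{\mathcal H}^2,\qquad G(f)=\sum_{i=n+1}^N\ell(f,Z_i).$$

The minimizer of $J$ is $\widehat f=\widehat f^{\,n}$. Let $\widetilde f$ be the minimizer of $J+G$. From $J(\widehat f)\le J(0)$ and $\ell\ge1$ we get $\lambda\|\widehat f\|_{\mathcal H}^2\le\mathcal L_0$. Taking $f'=0$ in (11) then shows that $\ell(\widehat f,z)\le B^2$ for all $z$.

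Expand the quadratic $J$ about its minimizer. The linear term vanishes, and the quadratic term is at least $n\lambda\|\cdot\|_{\mathcal H}^2$. Therefore

$$n\lambda\|\widetilde f-\widehat f\|_{\mathcal H}^2\le J(\widetilde f)-J(\widehat f)\le G(\widehat f)-G(\widetilde f)\le2mB\kappa\|\widetilde f-\widehat f\|_{\mathcal H}.$$

The middle inequality is the optimality of $\widetilde f$. The last uses $a^2-a'^2\le2a(a-a')$ and (11). Hence $\kappa\|\widetilde f-\widehat f\|_{\mathcal H}\le\varepsilon/2$. The logarithm is 1-Lipschitz on $[1,\infty)$ and $\sqrt\ell\ge1$, so (11) gives

$$e^{-\varepsilon}\ell(\widehat f,z)\le\ell(\widetilde f,z)\le e^{\varepsilon}\ell(\widehat f,z)\quad\text{for all }z.\tag{12}$$

*Step 2: Use exchangeability.* Consider each observation's share of the total loss,

$$p_i=\frac{\ell(\widetilde f,Z_i)}{\sum_{t=1}^N\ell(\widetilde f,Z_t)},\qquad i=1,\dots,N.$$

Permuting $Z_1,\dots,Z_N$ leaves $\widetilde f$ unchanged, so $(p_1,\dots,p_N)$ is exchangeable. The expansion of $1=(p_1+\dots+p_N)^m$ has nonnegative terms, and $N(N-1)\cdots(n+1)\ge n^m$ of them have $m$ distinct indices. Those terms all have the same expectation. Thus

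$$n^m\,\mathbb E[p_{n+1}\cdots p_N]\le1.\tag{13}$$

Apply (12) to the numerator and the denominator of $p_i$, and bound $\ell(\widehat f,Z_t)$ by $B^2$ for $t>n$. This gives

$$np_i\ge\frac{n\,e^{-\varepsilon}\,\ell(\widehat f,Z_i)}{e^{\varepsilon}\{n+n\widehat{\mathcal E}_n(\widehat f)+mB^2\}}=\frac{\ell(\widehat f,Z_i)}{D_n}.\tag{14}$$

Given $Z_1,\dots,Z_n$, both $\widehat f$ and $D_n$ are fixed. The variables $\ell(\widehat f,Z_i)$ with $i>n$ are then independent, each with mean $1+\mathcal E(\widehat f)$. By (14) and (13),

$$\mathbb E\bigg[\bigg(\frac{1+\mathcal E(\widehat f)}{D_n}\bigg)^m\bigg]=\mathbb E\prod_{i=n+1}^N\frac{\ell(\widehat f,Z_i)}{D_n}\le n^m\,\mathbb E[p_{n+1}\cdots p_N]\le1.\qquad\square$$

*Proof of Theorem 4:* By (8), there are integers $m=m_n$ with $m/\log n\to\infty$ and $m/(n\lambda_n^{3/2})\to0$. For example, round up the geometric mean of $\log n$ and $n\lambda_n^{3/2}$. Since $B=O(\lambda_n^{-1/2})$, we have

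$$\varepsilon\to0,\qquad mB^2/n\to0,\qquad n^{2/m}\to1.$$

By (7) and Markov's inequality, the event $1+\mathcal E(\widehat f^{\,n})>n^{2/m}D_n$ has probability at most $n^{-2}$. By the Borel–Cantelli lemma, almost surely only finitely many of these events occur. For any fixed $f\in\mathcal H$, it follows that almost surely

$$\limsup_n\mathcal E(\widehat f^{\,n})\le\limsup_n\widehat{\mathcal E}_n(\widehat f^{\,n})\le\lim_n\big\{\widehat{\mathcal E}_n(f)+\lambda_n\|f\|_{\mathcal H}^2\big\}=\mathcal E(f).\tag{15}$$

The second inequality comes from (6), and the equality is the strong law of large numbers.

Continuous functions are dense in $L_2$ of any Borel probability measure on a compact subset of $\mathbb R^d$ [20, Theorems 2.18 and 3.14]. By universality, $\mathcal H$ is therefore a dense subspace of $L_2(\mathcal P_X)$. The first inequality in (11) holds for arbitrary functions. With Minkowski's inequality, it shows that $\sqrt{1+\mathcal E}$ is $\sqrt k$-Lipschitz on $L_2(\mathcal P_X)$. Hence some sequence in $\mathcal H$ has risks tending to $\mathcal E^*$.

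Applying (15) to each member of that sequence gives $\limsup_n\mathcal E(\widehat f^{\,n})\le\mathcal E^*$ almost surely. Since $\mathcal E(\widehat f^{\,n})\ge\mathcal E^*$ for every $n$, the theorem follows. □

*Proof of Corollary 1:* Apply (5) to $\widehat f^{\,n}$ and use Theorem 4. □

## Appendix B: Details on the Constant in (5)

Put $Q=2\gamma-1+k(1-\gamma)=1+(k-2)(1-\gamma)\ge1$. Theorem 3 of [4] assumes $\delta\le P_j\le1-\delta$ with $0<\delta<\frac12$. Its constant $C_\gamma$ compares with $c$ as follows.

- If $\gamma<\frac12$, then $C_\gamma=(Q/b)\sqrt{2/\delta}\ge\sqrt2/b\ge c$.
- If $\gamma=\frac12$, then $C_\gamma=2/(\alpha+1)=1/b=c$.
- If $\gamma>\frac12$, then $\rho=\gamma\delta+(1-\gamma)(1-\delta)\ge\delta$. Hence $C_\gamma=Q(1-\delta)/(b\delta^{3/2})\ge(1-\delta)/(b\delta)\ge c$.

## References

[1] Y. Lee, Y. Lin, and G. Wahba, "Multicategory support vector machines: Theory and application to the classification of microarray data and satellite radiance data," *J. Amer. Statist. Assoc.*, vol. 99, pp. 67–81, 2004.

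[2] Y. Mroueh, T. Poggio, L. Rosasco, and J.-J. Slotine, "Multiclass learning with simplex coding," in *Proc. Adv. Neural Inf. Process. Syst.*, 2012, pp. 2789–2797.

[3] C. Zhang and Y. Liu, "Multicategory angle-based large-margin classification," *Biometrika*, vol. 101, pp. 625–640, 2014.

[4] S. Fu, P. Chen, and Z. Ye, "Simplex-based proximal multicategory support vector machine," *IEEE Trans. Inf. Theory*, 2023, doi: 10.1109/TIT.2022.3222266.

[5] P. L. Bartlett and S. Mendelson, "Rademacher and Gaussian complexities: Risk bounds and structural results," *J. Mach. Learn. Res.*, vol. 3, pp. 463–482, 2002.

[6] A. Maurer, "A vector-contraction inequality for Rademacher complexities," in *Proc. Int. Conf. Algorithmic Learn. Theory*, 2016, pp. 3–17.

[7] A. Christmann and I. Steinwart, "Consistency and robustness of kernel-based regression in convex risk minimization," *Bernoulli*, vol. 13, pp. 799–819, 2007.

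[8] J. Park and K. Muandet, "Regularised least-squares regression with infinite-dimensional output space," 2020, arXiv:2010.10973.

[9] S. Smale and D.-X. Zhou, "Learning theory estimates via integral operators and their approximations," *Constr. Approx.*, vol. 26, pp. 153–172, 2007.

[10] A. Caponnetto and E. De Vito, "Optimal rates for the regularized least-squares algorithm," *Found. Comput. Math.*, vol. 7, pp. 331–368, 2007.

[11] O. Bousquet and A. Elisseeff, "Stability and generalization," *J. Mach. Learn. Res.*, vol. 2, pp. 499–526, 2002.

[12] O. Bousquet, Y. Klochkov, and N. Zhivotovskiy, "Sharper bounds for uniformly stable algorithms," in *Proc. Conf. Learn. Theory*, 2020, arXiv:1910.07833.

[13] T. Nguyen-Cung and B. T. Nguyen, "Logarithmic-free moment and generalization bounds for uniformly stable algorithms," 2026, arXiv:2608.09870.

[14] P. Auer and R. Ortner, "A new PAC bound for intersection-closed concept classes," *Mach. Learn.*, vol. 66, pp. 151–163, 2007.

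[15] N. Zhivotovskiy, "Optimal learning via local entropies and sample compression," in *Proc. Conf. Learn. Theory*, 2017, pp. 2023–2065.

[16] T. Zhang, "Leave-one-out bounds for kernel methods," *Neural Comput.*, vol. 15, pp. 1397–1437, 2003.

[17] N. Srebro, K. Sridharan, and A. Tewari, "Smoothness, low noise and fast rates," in *Proc. Adv. Neural Inf. Process. Syst.*, 2010.

[18] T. Zhang, "Statistical analysis of some multi-category large margin classification methods," *J. Mach. Learn. Res.*, vol. 5, pp. 1225–1251, 2004.

[19] B. Ávila Pires and C. Szepesvári, "Multiclass classification calibration functions," 2016, arXiv:1609.06385.

[20] W. Rudin, *Real and Complex Analysis*, 3rd ed. New York, NY, USA: McGraw-Hill, 1987.
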